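# Transformers on Markov Data: The Price of a Missing Induction Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with a $k^{\text{th}}$-order induction head learns a $k^{\text{th}}$-order Markov source on $S$ symbols from about $S^k$ tokens of context. Rajaraman et al. (2024) showed that small attention-only transformers whose lower layers attend by position cannot form such a head. We ask what these transformers lose. With three layers and one head they still learn sources of every order, from about $S^{2k}$ tokens. This squaring is unavoidable, at any width and precision, when the lower layers are local and the read-out is bounded. The lower bound comes from a general law, which is tight throughout its range: context length times the *resolution* of the last layer's keys must be at least about $S^{2k}$. The law also gives the exchange rates between context length and heads, key precision and softmax temperature.

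## 1 Introduction

Markov sources are a standard testbed for in-context learning. Transformers trained on them form induction heads, which find the earlier occurrences of the last $k$ symbols and average the symbols that followed (Edelman et al., 2024).

Rajaraman et al. (2024) studied how large a transformer must be to contain this circuit. With layer normalization, three layers and one head are enough for every $k$. An attention-only transformer whose lower layers attend by position needs about $\log_2 k$ layers, or about $k$ heads at depth two.

The second result excludes one circuit and leaves the test loss undetermined. A learner need not find every occurrence of its context, since a small sample will do on a long enough input. This suggests a question:

> *How much context does a transformer need when it is too small to contain an induction head?*

Our contributions are the following.

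1. A 3-layer, 1-head attention-only transformer, of the kind covered by that lower bound, learns every $k^{\text{th}}$-order source from about $S^{2k}$ tokens (Theorem 3.1).
2. For any model with local lower layers and a bounded read-out, context length times key resolution is at least about $S^{2k}$. This is attained at every resolution (Theorem 4.2).
3. We bound the resolution of several architectures and obtain Table 1. In particular, the squaring in Theorem 3.1 is optimal among such models.

| Keys of the last layer | Context needed |
|---|---|
| Layer-normalized (Rajaraman et al., 2024) | $S^k$ |
| Attention-only, positional, constant depth and heads | $S^{2k}$ |
| The same, with shift-invariant lower layers | no length suffices |
| Two layers, $H\ge2$ positional heads, arbitrary queries, $S=2$ | $4^k/\sum_{j\le H}\binom kj$ |
| $B\ge1$ bits | $\max\{S^k,\ S^{2k}/2^B\}$ |
| Norm $\le1$ in $\mathbb R^d$, with query norm at most $\kappa$, where $\kappa\ge k^2$ | $\max\{S^k,\ S^{2k}/\kappa^{(d-1)/2}\}$ |

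*Table 1: Context needed for accuracy $1/k$, up to factors polynomial in $k$. Here $S$ and $d$ are fixed, and the reach and gain (Definition 2.3) are polynomial in $k$.*

**Notation.** We write $[S]=\{1,\dots,S\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator, and $h_2$ for the binary entropy. Intervals of positions contain only integers.

### 1.1 Related work

Nichani et al. (2024) use $k$ heads for $k^{\text{th}}$-order sources, and Ekbote et al. (2025) reduce the normalized single-head construction to two layers. D'Angelo et al. (2026) describe the smoothing performed by the $k$-head circuit at finite temperature. These works concern models large enough to find all matches. Known size lower bounds treat one layer (Sanford et al., 2024; Rajaraman et al., 2024), recurrent models (Bondaschi et al., 2025), or the attention pattern as above. We know of no earlier tradeoff between size and context length for multi-layer transformers on this task.

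Brody et al. (2023) observed that a key inside the convex hull of the other keys cannot be selected, and that layer normalization prevents this. Resolution is a quantitative form of their observation.

The same squaring occurs in distributed estimation, where learning a distribution on $m$ symbols from $B$ bits per sample takes about $m^2/2^B$ samples (Han et al., 2018; Acharya et al., 2020). Our upper bounds borrow the idea of making each sample responsible for part of the domain. The lower bounds of that literature do not transfer. Our keys may be real vectors, and our samples overlap, so one bit per position can already reveal the entire input.

Our proofs also use the path expansion of Elhage et al. (2021), region counting as in Cover (1965), and a packing argument of Dudley (1974). Inequality (7) bounds a Shtarkov sum. Such bounds are known for logistic regression (Qian et al., 2024; Chardon et al., 2026), and we include a short proof of the form we need.

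## 2 Preliminaries

### 2.1 Markov processes

Throughout, $S,k\ge2$, $T>k$ and $0<\varepsilon\le1/8$. The *context* at time $n$ is the word $z_n=(x_n,\dots,x_{n-k+1})\in[S]^k$. A source with kernel $P$ draws $x_1,\dots,x_k$ independently and uniformly, and then draws $x_{n+1}\sim P(\cdot\mid z_n)$.

A *match* at time $n$ is a position $i\in(k,n]$ with $z_{i-1}=z_n$. The *conditional $k$-gram* is the empirical distribution of $x_i$ over the matches. A *$k^{\text{th}}$-order induction head* is a head whose attention is maximal exactly at the matches.

**Definition 2.1.** A model with predictions $\widehat P_n\in\mathbb R^S$ *$\varepsilon$-learns in context $T$* if, for every kernel $P$,
$$\frac1{T-k}\sum_{n=k+1}^T\mathbb E\,\big\|\widehat P_n-P(\cdot\mid z_n)\big\|\le\varepsilon .$$

By Pinsker's inequality, a probabilistic predictor that fails this test has excess log loss at least $\varepsilon^2/2$ on some source.

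### 2.2 Transformer architecture

We use the attention-only architecture of Rajaraman et al. It starts from $\mathbf x_n=\mathrm{Emb}(x_n)$. In layer $\ell\in[L]$, each of $H_\ell$ heads adds to $\mathbf x_n$ the vector
$$\sum_{i\le n}\operatorname{att}_{n,i}\mathbf W_V(\mathbf x_i+\mathbf p^V_{n-i}),\qquad \operatorname{att}_{n,i}\propto\exp\langle \mathbf W_K(\mathbf x_i+\mathbf p^K_{n-i}),\mathbf W_Q\mathbf x_n\rangle .$$
The prediction is an affine function of the final $\mathbf x_n$, followed by ReLU or softmax.

**Assumption 2.2** (Rajaraman et al.). In layers $\ell<L$, the attention weights do not depend on the input.

Put $r=\prod_{\ell<L}(H_\ell+1)$. Under this assumption, they prove that layer $L$ cannot be a $k^{\text{th}}$-order induction head when $r\le k-2$.

Our lower bound uses the following class, which permits arbitrary non-linearities. Let $X_i$ be the window of symbols at positions $(i-W,i]$, truncated at the start of the input.

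**Definition 2.3.** A *local model* of *reach* $W\ge k$ and *gain* $\Lambda\ge1$ predicts
$$\widehat P_n=F_n\Big(X_n,\ \sum_h\sum_{i\le n}\operatorname{att}^h_{n,i}\operatorname{val}^h_{n,i}(X_i)\Big),$$
$$\operatorname{att}^h_{n,i}\propto\exp\Big(\big\langle \operatorname{qry}^h_n(X_n),\operatorname{key}^h_i(X_i)\big\rangle+b^h_{n,i}(X_n)\Big).$$
The maps and dimensions are arbitrary, subject to two conditions. The map $F_n$ is 1-Lipschitz in its second argument, and $\sum_hV_h\le\Lambda$, where $V_h=\max\|\operatorname{val}^h\|$.

This covers any stack of sliding-window layers followed by one global attention layer and a Lipschitz read-out. The Lipschitz constant is absorbed into the values, and the position-only part of each key into $b$. With their lower layers in the hard-attention limit, the constructions of Rajaraman et al. have reach $O(k)$ and gain 1.

A *positional transformer* is an attention-only transformer whose attention matrices in layers $\ell<L$ are fixed causal stochastic matrices, supported on lags at most $W_\ell$. Absolute position encodings are allowed. It satisfies Assumption 2.2 and is a local model of any reach $W\ge\max\{k,1+\sum_\ell W_\ell\}$.

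## 3 Warming up: Learning without an induction head

**Theorem 3.1.** Suppose $T\ge2200\,S^{2k+1}\varepsilon^{-3}\ln T$. There is a model of each of the following kinds that $\varepsilon$-learns in context $T$:

1. a positional transformer of reach at most $2k+1$ and gain 1, either with 3 layers and 1 head per layer, or with 2 layers and $(H_1,H_2)=(2,1)$;
2. a 3-layer, 1-head attention-only transformer with finite weights, only relative position encodings, and embedding dimension $O(S+k)$, which satisfies Assumption 2.2.

These models have $r\le4$, so the lower bound of Rajaraman et al. applies to them once $k\ge6$.

A linear key cannot answer all $S^k$ queries, but it can recognize one word chosen in advance. We assign a word to each position, and let the query consult only the positions assigned to its own context. The head then finds about one match in every $S^k$ and ignores all non-matches. The next definition describes this estimator.

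**Definition 3.2.** Fix a *coloring* $\chi:[S]^k\to[N]$ and a *schedule* $c_1,\dots,c_T\in[N]$. A position $i>k$ is *kept* if $c_i=\chi(z_{i-1})$. The *thinned $k$-gram* at time $n$ is the empirical distribution of $x_i$ over the kept matches.

**Lemma 3.3.** Suppose $T\ge2200\,NS^{k+1}\varepsilon^{-3}\ln T$. Every coloring has a schedule with the following property. If a model outputs probability vectors that are within $\varepsilon/4$ of the thinned $k$-gram whenever it is defined, then the model $\varepsilon$-learns in context $T$.

One schedule serves all kernels, and no mixing assumption is needed. The case $N=1$ is the conditional $k$-gram, and Theorem 3.1 uses $N=S^k$. Both results are proved in Appendix A.

## 4 Understanding the role of the keys: Context length versus resolution

To show that discarding matches is necessary, we count the words that a single key can single out.

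**Definition 4.1.** Fix a head $h$, positions $k\le t<i$, and the symbols of $X_i$ outside the block $(t-k,t]$. The key at $i$ is then a function $\operatorname{key}(y)$ of the block's content $y=z_t$. A word $w$ is *$R$-visible* if some query $q$ of that head satisfies
$$\#\big\{y:\ \langle q,\operatorname{key}(y)\rangle\ge\langle q,\operatorname{key}(w)\rangle-1\big\}\le R .$$
The *resolution* of the model is the least $\mathcal C\ge1$ such that, for all these choices and all $R\ge1$, at most $\mathcal CR^2$ words are $R$-visible.

Set
$$\Gamma=W\Lambda\, e^{8S\varepsilon k}/\varepsilon .$$

**Theorem 4.2.**

1. If a local model of resolution $\mathcal C$ $\varepsilon$-learns in context $T$, then
$$T\cdot\mathcal C\ \ge\ S^{2k}/\Gamma^{12}.$$
2. Let $2\le C\le S^k$ be an integer, and suppose $T\cdot C\ge6600\,S^{2k+1}\varepsilon^{-3}\ln T$. Then some local model of reach $k+1$, gain 1 and resolution at most $C$ $\varepsilon$-learns in context $T$. Its keys take at most $C$ values.

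The *standard regime* has $S$ fixed, $k$ large, $\varepsilon=1/k$, and $W,\Lambda\le\operatorname{poly}(k)$. There $\Gamma=\operatorname{poly}(k)$, so the two parts match. We write $\approx$ for equality up to $\operatorname{poly}(k)$ factors. For fixed $\varepsilon$ and $W,\Lambda=2^{o(k)}$, part 1 gives $T\mathcal C\ge S^{(2-O(\varepsilon))k}$.

**Remark 4.3.** Part 1 needs some bound on both reach and gain. With $W=T$, the map $F_n$ can compute the conditional $k$-gram by itself. With unbounded gain, uniform attention can collect the whole table of counts for $F_n$ to divide. Both models have resolution 1.

### 4.1 Proof sketch

Take a source that usually emits a uniform symbol and otherwise emits $f(z_n)$, for a random function $f$. Change $f$ at the current context $w$ and reuse all other randomness. The two sequences differ only on short stretches after occurrences of $w$. To notice the change, the model must attend to these stretches.

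Suppose a position receives attention because of a nearby occurrence of $w$, and $w$ is not $R$-visible there. More than $R$ words would draw comparable attention in place of $w$, and each is about as likely as $w$. Since attention sums to one, all such occurrences together receive only about $1/R$ of it.

The model must therefore rely on visible occurrences. A given block contains a visible word with probability about $\mathcal CS^{-k}$, and that word equals the current context with probability about $S^{-k}$. There are at most $T$ blocks, so $T\mathcal CS^{-2k}$ cannot be small. Appendix B contains the full proof.

## 5 Lower bounds on context length

Define
$$\Phi=\sum_{j\le r(S-1)}\binom{k\binom S2}{j}.$$
For $S=2$ this is $\sum_{j\le r}\binom kj$.

**Theorem 5.1.** The resolution satisfies the following bounds.

1. For a positional transformer, $\mathcal C\le4k^2S^2\Phi$. This remains true if its last-layer queries are replaced by arbitrary functions of $X_n$.
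2. If each key takes at most $2^B$ values, then $\mathcal C\le2^B$.
3. If the keys lie in the unit ball of $\mathbb R^d$ and the queries have norm at most $\kappa$, then $\mathcal C\le4d(1+\sqrt{2\kappa})^{d-1}$.

Part 1 does not involve the width, the precision or the size of the attention scores. The proof is in Appendix C.

### 5.1 Attention-only transformers

For fixed $S$, we have $\Phi=\operatorname{poly}(k)$ when $r$ is constant and $\Phi=2^{o(k)}$ when $r=o(k)$. Theorems 3.1, 4.2 and 5.1 thus answer the opening question.

**Corollary 5.2.** In the standard regime, fix the numbers of layers and heads, with either $L\ge3$, or $L=2$ and $H_1\ge2$. The least context in which a positional transformer of this shape can learn is $\approx S^{2k}$. More generally, any positional transformer with $r=o(k)$ needs context $S^{2k-o(k)}$.

Adding heads reduces the penalty. If the queries are unrestricted, we can determine the entire curve.

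**Theorem 5.3.** Let $S=2$ and $2\le H\le k$. Consider 2-layer positional transformers with $H$ heads in the first layer, whose last-layer query is an arbitrary function of the residual stream. In the standard regime, the least context in which they can learn is
$$\approx\ 4^k\Big/\sum_{j\le H}\binom kj .$$
For $H=\rho k$, this is $2^{(2-h_2(\min\{\rho,1/2\}))k+o(k)}$.

The squaring is thus caused by linearity of the keys, and no non-linearity in the queries removes it.

The constructions above treat different positions differently. Call a positional transformer *shift-invariant* if, in each layer $\ell<L$, the attention weights in rows $n>W_\ell$ depend only on the lag.

**Theorem 5.4.** If a shift-invariant positional transformer $\varepsilon$-learns in context $T$ for any $T$ at all, then $4k^2S^2\Phi\ge S^k/\Gamma^{12}$. In the standard regime this forces $r=\Omega(k)$.

This is consistent with Theorem 3.1(2), where the first layer reconstructs the absolute position from the relative encodings.

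Rajaraman et al. ask whether their bound extends from induction heads to the conditional $k$-gram itself. For polynomial reach and gain it does, up to a factor of two in $r$.

**Corollary 5.5.** Let $S=2$, $W,\Lambda\le\operatorname{poly}(k)$ and $T\ge k^52^k$. Suppose a positional transformer is within $1/(4k)$ of the conditional $k$-gram, on every input, at every position $n\le T$ where it is defined. Then $r\ge k/2-O(\sqrt{k\log k})$.

These three results are proved in Appendix D.

### 5.2 Precision and temperature

The constant-depth constructions use on the order of $k$ bits of precision and exponentially large weights. Theorems 4.2 and 5.1 show that local models of constant width cannot avoid either. In the standard regime, learning in context $\approx S^k$ requires
$$B\ge k\log_2S-O(\log k),\qquad \kappa\ge S^{2k/(d-1)}/\operatorname{poly}(k)\quad(d\ge2\text{ fixed}).$$
Below these thresholds, the context grows as in the last two rows of Table 1. Up to polynomial factors, each missing key bit doubles it. The matching constructions are in Appendix B.2.

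## 6 Conclusion

Positional transformers that are too small for an induction head can still learn Markov sources of every order, and at constant size their context requirement is squared. The same law prices heads, precision and temperature.

The lower bound is minimax and uses weakly biased sources. We have not proved it for the uniform Dirichlet prior used in experiments, or under Assumption 2.2 without bounds on reach and gain. The curve in Theorem 5.3 remains open for linear queries. We also do not know whether training finds a thinned head.

# Appendix

## A Proof of Theorem 3.1

### A.1 Proof of Lemma 3.3

Let $m=\lceil192S\varepsilon^{-2}\ln T\rceil$ and $a=2NmS^k$. Call a time $n\in(k,T]$ *starved* if it has fewer than $m$ kept matches. Let $A(x,c)$ be the number of starved times.

**Choosing the schedule.** Fix $x\in[S]^T$ and draw $c_1,\dots,c_{T+1}$ independently and uniformly. Whether $n$ is starved is determined by $c_1,\dots,c_n$. A starved time *succeeds* if $c_{n+1}=\chi(z_n)$, which has conditional probability $1/N$.

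Each success adds a kept match for the word $z_n$, so there are at most $mS^k$ successes. By the Chernoff bound,
$$\Pr_c\big(A(x,c)\ge a\big)\le\Pr\big(\mathrm{Bin}(a,1/N)\le mS^k\big)\le e^{-mS^k/4}.$$

Strings with the same table of $(k+1)$-gram counts are equally likely under every kernel, and there are at most $T^{S^{k+1}}$ tables. Hence $\sum_x\sup_P\Pr_P(x)\le T^{S^{k+1}}$, and
$$\mathbb E_c\sum_x\sup_P\Pr\nolimits_P(x)\,\mathbb I\big(A(x,c)\ge a\big)\le T^{S^{k+1}}e^{-mS^k/4}\le1/T .$$
We may therefore fix a schedule such that $\Pr_P(A\ge a)\le1/T$ for every $P$.

**Accuracy.** Whether $i$ is kept is determined before $x_i$ is drawn. So we can generate the source by giving each word $w$ a list of independent samples from $P(\cdot\mid w)$, used in order at the kept positions with $z_{i-1}=w$.

The empirical distribution of $j$ such samples has expected error at most $j^{-1/2}$. By McDiarmid's inequality, its error exceeds $j^{-1/2}+\varepsilon/8$ with probability at most $e^{-j\varepsilon^2/64}$. Take a union bound over the $S^k\le T$ words and $m\le j\le T$. With probability at least $1-1/T$, the thinned $k$-gram has error at most $\varepsilon/4$ at all times that are not starved.

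Any two probability vectors are within distance $\sqrt2$, and $T\ge2k$. The model's average error is therefore at most
$$\frac\varepsilon2+\sqrt2\Big(\frac a{T-k}+\frac2T\Big)\le\frac\varepsilon2+\frac{2\sqrt2\,(a+1)}T\le\varepsilon,$$
since $a+1\le387NS^{k+1}\varepsilon^{-2}\ln T$. ∎

### A.2 The construction

Let $\chi$ be the identity, so that each $c_i$ is a word, and take the schedule from Lemma 3.3. Treat symbols as the numbers $1,\dots,S$. Put $\beta=1/(8S)$ and define the code of a word by
$$\nu(w)=\sum_{j=1}^k\beta^jw_j .$$
Then $\nu(w)\ge\beta$. Since $(S-1)\beta/(1-\beta)<1/8$, distinct words have codes at least $\frac78\beta^k$ apart.

The embedding of $x$ contains $1$, $x$, $x^2$ and the one-hot vector of $x$. The position encoding contains $\gamma_i$ and $\gamma_i^2$, where $\gamma_i=\nu(c_i)$ for $i>k$ and $\gamma_i=0$ otherwise.

**Lower layers.** We use two heads, placed in one layer or in two. At a position $i>k$, they put weights proportional to $\beta^j$ and to $\beta^jc_{i,j}$, respectively, on the lags $j\in[k]$. Writing $y=z_{i-1}$, the first head computes $u_i$ and $s_i$ and the second computes $t_i$, where
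$$u_i=\nu(y),\qquad s_i=\sum_j\beta^jy_j^2,\qquad t_i=\frac1{\nu(c_i)}\sum_j\beta^jc_{i,j}\,y_j .$$
Rows $i\le k$ may be arbitrary.

**Last layer.** Let $n>k$ and $w=z_n$. The query uses the number
$$q=\beta(x_n+u_n)=\nu(w)+\beta^{k+1}x_{n-k}.$$
Thus $|q-\nu(w)|\le\beta^k/8$. Also $q=(1+\zeta)\nu(w)$ with $0\le\zeta\le S\beta^k\le1/(64S)$. Give position $i$ the score
$$\kappa'\,(2q\gamma_i-\gamma_i^2)+\kappa\,(2qt_i-s_i).$$
This is the inner product of $(q,1)$ with a linear function of $\mathbf x_i$.

The first bracket equals $q^2-(q-\gamma_i)^2$. Among the possible values of $\gamma_i$, it is maximized only by $\nu(w)$, that is, when $i>k$ and $c_i=w$. At such a position, the second bracket equals
$$\sum_j\beta^j(1+\zeta)^2w_j^2-\sum_j\beta^j\big(y_j-(1+\zeta)w_j\big)^2 .$$
Since $\zeta w_j<1/2$, this is maximized only at $y=w$.

Take $\kappa'/\kappa$ large and then $\kappa$ large. Whenever a kept match exists, the attention approaches the uniform distribution on the kept matches. Let the values be the one-hot vectors, written to unused coordinates and read out through ReLU. There are finitely many inputs, so finite $\kappa,\kappa'$ give error at most $\varepsilon/8$. Lemma 3.3 now proves part 1.

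**Using only relative encodings.** Let $a_j=\beta^j$ for $j\in[k]$, and $a_j=\tau>0$ for all other lags. A constant query and relative key encodings $\ln a_j$ give layer 1 the weights $a_{n-i}/Z_n$, where $Z_n=\sum_{j<n}a_j$.

For any vectors $\mathbf e_1,\dots,\mathbf e_T$, put the value encodings
$$\mathbf p^V_{n-1}=(Z_n\mathbf e_n-Z_{n-1}\mathbf e_{n-1})/a_{n-1},\qquad Z_0=0,$$
in dedicated coordinates. The sum telescopes, so layer 1 writes exactly $\mathbf e_n$ at position $n$.

Let $\mathbf e_n$ list $\gamma_n$, $\gamma_n^2$, the $k$ numbers $\ln(\beta^jc_{n,j})$, and $\ln\tau$. In layer 2, the query consists of the last $k+1$ of these entries. The relative key is the one-hot encoding of the lag among the classes $1,\dots,k$ and "other".

Both layers are independent of the input in their attention weights. As $\tau\to0$, their rows $i>k$ converge to the two patterns above, and the remaining rows also converge. A small $\tau$ therefore adds at most $\varepsilon/8$ to the error, which proves part 2. ∎

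## B Proof of Theorem 4.2

### B.1 The lower bound

Set
$$\eta=4\varepsilon,\quad K=e^{8S\varepsilon k},\quad \delta=\frac{\varepsilon}{8\Lambda},\quad M=W+k\lceil K\ln(1/\delta)\rceil,\quad R=\frac{6M^2K^2}\delta .$$
Then $\Gamma=WK/(8\delta)$ and $\delta\le1/64$. Using $W\ge k\ge2$, and $2+\ln u\le u/8$ for $u\ge64$, we get
$$M\le\Gamma,\qquad K/\delta\le4\Gamma,\qquad K\le\Gamma/16. \tag{1}$$
Suppose $T\mathcal C<S^{2k}/\Gamma^{12}$, so that in particular $S^k>\Gamma^6$. Fix $n\in(k,T]$. We show that the error at time $n$, averaged over a random kernel, exceeds $\varepsilon$.

**The source.** Draw $f:[S]^k\to[S]$ uniformly. The first $k$ steps are *fresh*, and each later step is fresh independently with probability $1-\eta$. A fresh step emits an independent uniform symbol. Any other step $j$ emits $f(z_{j-1})$. The kernel is
$$P_f(a\mid w)=(1-\eta)/S+\eta\,\mathbb I(a=f(w)).$$
The ratio $\lambda$ of its largest entry to its smallest is at most $1+8S\varepsilon$, so $\lambda^k\le K$. Three facts follow, all conditional on $f$.

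- **(F1)** Given the past, the next $k$ symbols take prescribed values with probability at most $KS^{-k}$. Each prescribed value may depend on the symbols before it.
- **(F2)** Given the symbols of $x_1,\dots,x_n$ outside a block of length $k$, any two contents of the block have probabilities within a factor $K^2$. Indeed, at most $2k$ factors of the likelihood involve the block.
- **(F3)** Given $x_1,\dots,x_n$, the steps are fresh independently, each with probability at least $1/\lambda$. Indeed, the joint likelihood of symbols and freshness factors over the steps.

Call $i$ *anchored* if $i-M<k$, or if $(i-M,i-W]$ contains $k$ consecutive fresh steps. Let $U$ be the set of unanchored positions in $[n]$. By (F3),
$$\Pr(i\in U\mid x,f)\le(1-1/K)^{K\ln(1/\delta)}\le\delta .$$
Writing $\operatorname{att}^h(E)=\sum_{i\in E}\operatorname{att}^h_{n,i}$, we conclude that
$$\mathbb E\operatorname{att}^h(U)\le\delta. \tag{2}$$

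Let $\mathcal G$ be the event that $n$ is anchored and that $z_t\ne z_n$ for all $t\ge k$ in $(n-M-k,n)$. By (F1), $\Pr(z_t=z_n)\le KS^{-k}$, even when the blocks overlap. Hence
$$\Pr(\mathcal G)\ge1-\delta-2MKS^{-k}\ge31/32 .$$
Finally, define
$$D=\{i:\ t<i<t+M\text{ for some }t\in[k,n-M-k]\text{ with }z_t=z_n\},$$
$$Y=\|\widehat P_n-P_f(\cdot\mid z_n)\|+2\sum_hV_h\operatorname{att}^h(U\cup D).$$

**Step 1: the model must attend to $U\cup D$.** Fix a word $w$. Obtain $f'$ from $f$ by shifting $f(w)$ cyclically by one, so that $f'$ is also uniform. Generate $x'$ from $f'$ with the same fresh steps and fresh symbols. Primes denote quantities computed from $(f',x')$.

Suppose $i$ is anchored and $X_i\ne X_i'$. We claim that
$$z_t=z'_t=w\quad\text{for some }t\ge k\text{ with }i-M<t<i. \tag{3}$$
Let $s=k$ if $i-M<k$. Otherwise let $s$ be the end of the fresh run. In both cases $s>i-M$, $z_s=z'_s$, and the sequences disagree somewhere in $(s,i]$. Let $t+1$ be the first such disagreement. Then $z_t=z_t'$ and $f(z_t)\ne f'(z_t)$, which proves (3).

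Now suppose $\mathcal G$ holds and $z_n=w$. By (3), $X_n=X_n'$, and so $z_n'=w$. Let $E=\{i\le n:X_i\ne X_i'\}$. By (3) and $\mathcal G$, the set $E$ is contained in both $U\cup D$ and $U\cup D'$.

Outside $E$, each head has the same scores and values on the two inputs. Its output on either input is within $2V_h$ times the attention on $E$ of their common weighted average outside $E$. Therefore
$$\|\widehat P_n-\widehat P'_n\|\le2\sum_hV_h\big(\operatorname{att}^h(U\cup D)+\operatorname{att}'^{\,h}(U\cup D')\big).$$
Since $\|P_f(\cdot\mid w)-P_{f'}(\cdot\mid w)\|=\sqrt2\,\eta$, the triangle inequality gives $Y+Y'\ge\sqrt2\,\eta$. The pairs $(Y,z_n)$ and $(Y',z_n')$ have the same law, so
$$\sqrt2\,\eta\Pr(\mathcal G,\ z_n=w)\le2\,\mathbb E[Y\,\mathbb I(z_n=w)].$$
Summing over $w$ yields
$$\mathbb EY\ge\frac{31}{32}\cdot\frac{4\varepsilon}{\sqrt2}>2\varepsilon. \tag{4}$$

It remains to bound the attention on $D$. We have
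$$\operatorname{att}^h(D)\le\sum_{t=k}^{n-M-k}\ \sum_{t<i<t+M}\mathbb I(z_t=z_n)\operatorname{att}^h_{n,i}. \tag{5}$$
Call a term *visible* if $z_t$ is $R$-visible for $h,i,t$ and the actual symbols outside the block.

**Step 2: terms that are not visible.** Fix $t$ and $i$. Condition on $f$ and on all symbols outside $(t-k,t]$. This block is disjoint from $X_n$, so the query, the biases and $w=z_n$ are fixed.

Let $J_t=(t-k,t+M)$. Scores outside $J_t$ do not depend on the block's content $y$. Let $Z$ be the sum of their exponentials, and let $\sigma(y)$ be the exponential of the score of $i$.

Suppose $w$ is not $R$-visible. Then more than $R$ words $y$ have $\sigma(y)\ge\sigma(w)/e$. For each of them,
$$\operatorname{att}^h(J_t)\big|_{z_t=y}\ \ge\ \frac{\sigma(y)}{\sigma(y)+Z}\ \ge\ \frac1e\cdot\frac{\sigma(w)}{\sigma(w)+Z}\ \ge\ \frac1e\operatorname{att}^h_{n,i}\big|_{z_t=w}.$$
By (F2), the conditional expectation of the term is at most $eK^2/R$ times that of $\operatorname{att}^h(J_t)$.

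There are at most $M$ values of $i$ for each $t$, and $\sum_t\operatorname{att}^h(J_t)\le M+k\le2M$. So the terms that are not visible have total expectation at most
$$2eM^2K^2/R\le\delta. \tag{6}$$

**Step 3: visible terms.** By (F2), $z_t$ is visible with probability at most $\mathcal CR^2K^2S^{-k}$. This event is determined by $x_1,\dots,x_i$, and $i\le n-k$. By (F1), the further requirement $z_n=z_t$ has conditional probability at most $KS^{-k}$. Using (1), the visible terms have total expectation at most
$$TM\mathcal CR^2K^3S^{-2k}=\delta\cdot36M^5(K/\delta)^3K^4\cdot T\mathcal CS^{-2k}\le\delta\,\Gamma^{12}\,T\mathcal CS^{-2k}\le\delta .$$

Together with (2) and (6), this gives $\mathbb E\operatorname{att}^h(U\cup D)\le3\delta$ for every head. By (4),
$$\mathbb E\|\widehat P_n-P_f(\cdot\mid z_n)\|>2\varepsilon-6\Lambda\delta>\varepsilon .$$
Averaging over $n$, some $f$ violates Definition 2.1. ∎

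### B.2 The upper bound

Partition the words into $N=\lceil S^k/(C-1)\rceil\le3S^k/C$ color classes of size at most $C-1$, and take the schedule from Lemma 3.3. Fix $C-1$ distinct unit vectors. Use them to label the words of each class injectively.

The key at $i$ is the label of $z_{i-1}$ if $i$ is kept, and zero otherwise. The query is $\kappa$ times the label of $z_n$. The bias is $-2\kappa\,\mathbb I(c_i\ne\chi(z_n))$, and the value is the one-hot vector of $x_i$.

Kept matches have score $\kappa$, and all other positions have smaller scores. For large $\kappa$, Lemma 3.3 applies. The resolution is at most $C$ by Appendix C.2. ∎

For the last row of Table 1, choose the labels from a $\rho$-separated subset of the unit sphere, where $\rho^2=2\ln(8T/\varepsilon)/\kappa$. In the stated range, $\rho\le1$. The score gap is at least $\kappa\rho^2/2$, so the attention outside the kept matches is at most $\varepsilon/8$. For fixed $d$, there are such subsets of size $\Omega(\rho^{1-d})\approx\kappa^{(d-1)/2}$.

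## C Proof of Theorem 5.1

### C.1 Positional transformers

The input to the last layer at position $i$ has the form
$$\mathbf m_i+\sum_{s=1}^r\sum_jG^s_{i,j}\,\phi_s(x_j),$$
where the vectors $\mathbf m_i$, the scalar matrices $G^s$ and the maps $\phi_s$ do not depend on the input. To see this, start from the single pair $(G,\phi)=(I,\mathrm{Emb})$. Each layer keeps every pair through the residual connection. For each pair, a head with attention matrix $A$ adds the pair $(AG,\mathbf W_V\phi)$.

For a query $q$, put $\psi_s(a)=\langle q,\mathbf W_K(\phi_s(a)-\phi_s(1))\rangle$, and regard $\psi$ as a point of $\mathbb R^{r(S-1)}$. Up to a term independent of the block's content $y$, the score is
$$\ell_\psi(y)=\sum_{u=1}^k\theta_\psi(u,y_u),\qquad \theta_\psi(u,a)=\sum_sG^s_{i,t-u+1}\,\psi_s(a).$$
Every $R$-visible word belongs to
$$\mathcal V=\big\{w:\ \#\{y:\ell_\psi(y)\ge\ell_\psi(w)\}\le R\text{ for some }\psi\big\}.$$
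Let $\pi_\psi(y)\propto e^{\ell_\psi(y)}$, and let $Q=RkS$. The next two steps give $|\mathcal V|\le4Q^2\Phi$, as required.

**Step 1: every $w\in\mathcal V$ has $\pi_{\psi_w}(w)\ge1/(4Q^2)$ for some $\psi_w$.** Take a witness $\psi$ and a maximizer $y^*$ of $\ell_\psi$. The *deficit* $\ell_\psi(y^*)-\ell_\psi(y)$ is a sum of $k$ non-negative terms, one for each coordinate. Let $\Delta$ be the deficit of $w$. If $\Delta=0$, then $\lim_{\beta\to\infty}\pi_{\beta\psi}(w)\ge1/R$ and we are done.

Otherwise, let $n_m$ count the words of deficit at most $m\Delta$. Then $n_1\le R$. Split a word of deficit in $(\Delta,m\Delta]$ at the first coordinate where its running deficit exceeds $\Delta$, and pad the two sides with $y^*$. There are at most $R$ choices before that coordinate, $k(S-1)$ choices for the coordinate and its symbol, and $n_{m-1}$ choices after it. Hence
$$n_m\le R+Rk(S-1)\,n_{m-1}\le Q\,n_{m-1},$$
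and so $n_m\le Q^m$.

Choose $\beta$ with $e^{-\beta\Delta}=1/(2Q)$. Then
$$\pi_{\beta\psi}(w)\ge\frac{1/(2Q)}{\sum_{m\ge1}Q^m(2Q)^{1-m}}=\frac1{4Q^2}.$$

**Step 2: for any choice of the parameters $\psi_w$,**
$$\sum_w\pi_{\psi_w}(w)\le\Phi. \tag{7}$$
Let $g(u,a)$ be independent standard Gumbel variables. For fixed $\psi$, maximize $\theta_\psi(u,a)+g(u,a)$ over $a$ in each coordinate $u$. The resulting word is almost surely unique and has law $\pi_\psi$. So the left side of (7) is the expected number of words $w$ that are the unique maximizer at their own $\psi_w$.

For fixed $g$, the maximizer is determined by the signs of $k\binom S2$ affine functions of $\psi$. Almost surely none of them vanishes identically. Their zero sets divide $\mathbb R^{r(S-1)}$ into at most $\Phi$ open regions. Being the unique maximizer is an open condition on $\psi$, so each counted word occupies a region of its own. This proves (7). ∎

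### C.2 Keys with few values

Words with the same key have the same score. A key shared by more than $R$ words therefore belongs to no $R$-visible word. If the key takes at most $C$ values, at most $CR\le CR^2$ words are $R$-visible. ∎

### C.3 Bounded temperature

Suppose $v$ words are $R$-visible, and choose a witnessing query $q_w$ for each. Write $\mathbf k_w=\operatorname{key}(w)$. Draw an arc from $w$ to another visible word $y$ if $\langle q_w,\mathbf k_w-\mathbf k_y\rangle\le1$. Out-degrees are at most $R-1$, so Turán's theorem gives an independent set $I$ with $|I|\ge v/(2R)$.

It suffices to show $|I|\le2d(1+\sqrt{2\kappa})^{d-1}$. We may assume $|I|\ge2$, so that $q_w\ne0$ for $w\in I$. Choose $t_w>0$ such that $\mathbf a_w=\mathbf k_w+t_wq_w$ has norm 2. Then $t_w\ge1/\kappa$. For distinct $w,y\in I$,
$$\|\mathbf a_w-\mathbf a_y\|^2\ge4\langle \mathbf k_w-\mathbf k_y,\ t_wq_w-t_yq_y\rangle>8/\kappa .$$
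The balls of radius $\rho=\sqrt{2/\kappa}$ around these points are disjoint. They lie in a shell of outer radius $2+\rho$ and thickness at most $2\rho$. Comparing volumes gives $|I|\le2d(1+2/\rho)^{d-1}$, which is the claimed bound. ∎

## D Proofs for Section 5.1

### D.1 Proof of Theorem 5.3

Here $r=H+1$. Put $\Psi=2\sum_{j\le H-2}\binom{k-1}j$. Then
$$\Psi\le\sum_{j\le H}\binom kj\le\Phi\le k^3\Psi .$$
The lower bound follows from Theorems 4.2 and 5.1. For the upper bound, by Lemma 3.3 it suffices to realize a thinned $k$-gram with $N=\lceil k2^k/\Psi\rceil$ colors.

Write the symbols as $\pm1$. Say that $\sigma\in\{\pm1\}^k$ *serves* $w$ if the sequence $(\sigma_jw_j)_j$ has at most $H-2$ sign changes. A uniform $\sigma$ serves a given word with probability $\Psi/2^k$. So $N$ independent choices all miss that word with probability at most $e^{-k}<2^{-k}$. We may therefore fix $\sigma^1,\dots,\sigma^N$ and a coloring $\chi$ such that $\sigma^{\chi(w)}$ serves $w$ for every $w$. Take the schedule from Lemma 3.3.

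**Layer 1.** Head 0 puts weights $\alpha_j\propto3^{-j}$ on lags $0,\dots,k$. Its output at $n>k$ determines $z_n$.

At a position $i>k$, head $s\in[H-1]$ puts weight $\alpha_j+\tau\sigma_j^{c_i}j^{s-1}$ on each lag $j\in[k]$, and the remaining weight on lag 0. For small $\tau>0$, all weights are positive. Its output minus that of head 0 is
$$\tau\sum_{j=1}^k\sigma_j^{c_i}j^{s-1}(x_{i-j}-x_i).$$
The residual stream also contains $x_i$. Fix a color $c$ and a polynomial $p$ of degree at most $H-2$. Then a single linear functional of the stream equals $\sum_j\sigma^c_jp(j)x_{i-j}$ at all positions $i>k$ with $c_i=c$.

**Layer 2.** Given $w=z_n$, let $c=\chi(w)$. Choose $p$ with $\operatorname{sign}p(j)=\sigma_j^cw_j$ by placing a root at each sign change. The functional becomes $\sum_j|p(j)|\,w_jx_{i-j}$, which is maximized only at $z_{i-1}=w$.

Let the score be $\kappa$ times this functional plus $\kappa'(2cc_i-c_i^2)$. The position encoding supplies $c_i$ and $c_i^2$, which we set to zero for $i\le k$. As in Appendix A.2, large $\kappa'/\kappa$ and $\kappa$, with one-hot values, give the thinned $k$-gram to any accuracy. ∎

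### D.2 Proof of Theorem 5.4

Put $\mathcal C_0=4k^2S^2\Phi$ and suppose $\mathcal C_0<S^k/\Gamma^{12}$. In particular, $S^k>\Gamma^6$. Everything in Appendix B.1 before Step 3 then holds for every $T$.

The set $\mathcal V$ of Appendix C.1 depends only on the coefficients $G^s_{i,t-u+1}$. By shift invariance, for $i\ge W$ these coefficients depend on $i$ and $t$ only through $i-t$. So at most $WM\le M^2$ different sets $\mathcal V$ arise in (5). Their union $\mathcal V^*$ has at most $M^2\mathcal C_0R^2$ words.

When $z_n\notin\mathcal V^*$, no non-zero term of (5) is visible. By (F1) and (1),
$$\Pr(z_n\in\mathcal V^*)\le M^2\mathcal C_0R^2KS^{-k}=\delta\cdot36M^6(K/\delta)^3K^2\cdot\mathcal C_0S^{-k}\le\delta .$$
With (6), this again gives $\mathbb E\operatorname{att}^h(D)\le2\delta$. As before, the error exceeds $\varepsilon$ at every time. ∎

### D.3 Proof of Corollary 5.5

Compose the output with the Euclidean projection onto the simplex. This map is 1-Lipschitz and fixes probability vectors, so it preserves the reach, the gain, the resolution and the approximation guarantee.

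For large $k$, Lemma 3.3 with $N=1$ shows that the resulting model $(1/k)$-learns in context $k^52^k$. Theorems 4.2 and 5.1 then give
$$\sum_{j\le r}\binom kj\ge2^k/\operatorname{poly}(k).$$
For $r\le k/2$, Hoeffding's inequality bounds the left side by $2^ke^{-2(k/2-r)^2/k}$. Hence $r\ge k/2-O(\sqrt{k\log k})$. ∎
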